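# Decomposition in polynomial time and linear memory for packing and covering problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decomposition methods for packing and covering store a few vectors, but their iteration counts grow like a power of $1/\epsilon$. Cutting-plane methods depend on $\epsilon$ only through $\log(1/\epsilon)$, but they store a matrix. We show that both advantages can be had at once. We give a randomized algorithm that solves a feasible system of $m$ linear inequalities over a convex set $Q\subseteq[-U,U]^n$, with integer data bounded by $U$, to additive error $\epsilon$. It runs in time polynomial in $n$, $m$ and $L=\log((n+m)U/\epsilon)$ and uses $O((n+m)L)$ bits, the size of a constant number of vectors. The set $Q$ is accessed through a deterministic oracle, either for Euclidean projection (the quadratic subproblem of Bienstock and Iyengar) or for linear optimization with added bounds on the variables. For block-angular problems the memory can be made polylogarithmic in the number of blocks. In particular, an $\epsilon$-optimal concurrent flow on a graph $(V,E)$ with integer data can be computed with polylogarithmic dependence on $1/\epsilon$ and working memory nearly linear in $|E|$. The polynomials have very high degree, and linear oracles that do not accept bounds are not covered.

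## 1 Packing problems

Consider a directed graph $G=(V,E)$ with capacities $u_e$, and $k$ commodities with supply vectors $\sigma_1,\dots,\sigma_k$. With $N$ denoting the node-arc incidence matrix, the *maximum concurrent flow* problem is

$$
\min\Big\{\lambda:\ \sum_i f_{i,e}\le\lambda u_e\ \ (e\in E),\quad Nf_i=\sigma_i,\ f_i\ge0\ \ (1\le i\le k)\Big\}.
$$

It is an instance of the *packing* problem

$$
\min_{x\in Q}\ \max_{1\le j\le m}\ a_j^Tx, \tag{1}
$$

in which the $a_j$ are the rows of a nonnegative matrix $A$ and $Q\subseteq\mathbf R^n_+$ is convex. Exchanging minimum and maximum gives the *covering* problem. Either problem is *block-angular* if $Q=Q^1\times\dots\times Q^k$.

A *decomposition method* solves such a problem by repeatedly optimizing simple functions over the blocks. Bienstock and Iyengar [5] motivate these methods by the time and memory that matrix factorizations consume. They ask how the number of iterations must depend on the relative error $\epsilon$. They also point out that the question needs a rule for what an algorithm may do between iterations.

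Some rule is necessary. Without one, a cutting-plane method [30] applied to the dual needs only about $m\log(1/\epsilon)$ linear subproblems, but it keeps an $m\times m$ matrix. The rule adopted here is a bound on memory: the algorithm may store a constant number of vectors. We ask whether, under this rule, a power of $1/\epsilon$ is unavoidable.

### 1.1 Earlier results

The potential function methods that began with Shahrokhi and Matula [28] eventually reached iteration counts proportional to $\epsilon^{-2}$ [26, 14]. Klein and Young [17] proved that this is optimal for methods that optimize linear functions over $Q$, as long as $\epsilon$ is not too small compared with $1/\sqrt m$.

Building on Nesterov [23], Bienstock and Iyengar [5] obtained $\epsilon^{-1}$ times a polynomial in the dimension. Their subproblems are stronger in two ways: they have separable quadratic objectives, and they place changing bounds on the variables. Later work reduced the dependence on the dimension while keeping the factor $\epsilon^{-1}$. See Sherman [29] for undirected flows, Chen, Graur and Sidford [9] for directed flows and general blocks, and Diakonikolas and Kornowski [11] for explicit packing and covering programs.

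A separate line of work, started by Woodworth and Srebro [31], studies memory in convex optimization. In dimension $d$, Marsden et al. [22] showed that superlinear memory is needed to attain the optimal number of gradient queries. Blanchard, Zhang and Jaillet [7] gave a family of algorithms that use $O((d^2/p)\log(1/\epsilon))$ bits and $(O((d/p)\log(1/\epsilon)))^p$ queries. At linear memory this count is exponential in $d$.

For feasibility with an adversarial separation oracle there are strong lower bounds. Near-linear memory forces a power of $1/\epsilon$ at moderate accuracy [6]. For $\epsilon\le e^{-d}$, it forces a number of queries exponential in a power of $d$ [32]. In contrast, Liu, Nguyen and Yang [19] solve explicitly given linear systems and linear programs in polynomial time and near-linear space.

### 1.2 New results

We show that either of the two features of the subproblems in [5] suffices to replace $\epsilon^{-1}$ by a power of $\log(1/\epsilon)$ in linear memory.

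The input is read-only and the output is write-only. Working memory is counted in bits. A random bit must be stored if it is to be used twice. Each block $Q^i$ comes with an oracle for one of the following problems.

- *Projection:* $\min\{\sum_j(x_j-w_j)^2: x\in Q^i\}$.
- *Bounded linear optimization:* $\min\{w^Tx: x\in Q^i,\ l\le x\le u\}$, where the box meets $Q^i$.

Given a precision $p$, the oracle returns a point within distance $2^{-p}$ of an optimal solution. We only use $p=O(L)$, with $L$ as below. All vectors exchanged with the oracle are dyadic, with $O(L)$ bits per entry. The oracle must be *deterministic*, meaning that a repeated query gets the same answer. Its own workspace is not charged, except in the applications of Sections 4 and 5.

**Theorem 1** *Let $Q=Q^1\times\dots\times Q^k\subseteq[-U,U]^n$, where the blocks are nonempty closed convex sets of dimension at most $\bar n$, each with a deterministic oracle of either kind. Let $A\in\mathbf Z^{m\times n}$ and $b\in\mathbf Z^m$ have entries of absolute value at most $U$, a positive integer. Let $\delta\in(0,1)$ and $L=\lceil\log_2((n+m)U/\delta)\rceil$.*

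*There is a randomized algorithm that uses $(n+m+L)^{O(1)}$ oracle calls and bit operations, and either reports failure or prints $\hat x$ with*

$$
\operatorname{dist}(\hat x^i,Q^i)\le\delta\quad(1\le i\le k),\qquad A\hat x\le b+\delta\mathbf 1. \tag{2}
$$

*If some $x\in Q$ satisfies $Ax\le b$, it fails with probability at most $1/4$. If the oracles return points of their blocks, then $\hat x\in Q$. It can be implemented with either*

*(a) $O((n+m)L)$ bits of memory, or*

*(b) $O(mL+\bar nL\log(n+m+L))$ bits of memory.*

No sign condition is placed on $A$. The blocks need not be polyhedral or full-dimensional.

A cutting-plane or column generation method needs quadratic memory because it keeps enough points to describe the shape of the near-optimal part of $Q$. That shape may be exponentially thin in unknown directions. Our main step, Theorem 5, produces a random point that is spread out in all of these directions. It uses a short sequence of noisy projections at decreasing scales, and needs only a center, not the shape itself. A whole pool of columns can then be replaced by a center and a seed, and regenerated whenever it is needed.

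Section 2 proves Theorem 1. Section 3 applies it to packing, covering and mixed problems. Section 4 treats concurrent flows, and Section 5 a linear program with exponentially many constraints.

### 1.3 Comparison with previous results

For fixed or moderately small $\epsilon$, the methods of [5, 29, 9, 11] are far faster than ours. We have not tried to reduce our exponents, and the result is about complexity rather than practice. The algorithm also solves linear systems, so it does not avoid matrix algebra in the informal sense of [5]. What it avoids is storing a matrix.

To our knowledge, no polynomial-time method with linear memory was known for convex sets given by these oracles. The linear programming algorithm of [19] needs an explicit description, and its memory grows linearly with the number of inequalities. Here $Q$ may need exponentially or infinitely many.

There is no conflict with [17, 6, 32], whose lower bounds concern weaker oracles. For the same reason, we do not settle the question of [31] for gradient oracles.

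### 1.4 Notation

We write $|v|$ for the Euclidean norm, $\mathbb B$ for the unit ball and $\Pi_C$ for Euclidean projection onto $C$. A number or vector is *short* if its entries are dyadic with $O(L)$ bits. Distances between probability laws are in total variation. We use the following fact twice: the uniform laws on a cube of half-side $r$ and on its translate by $e$ are at distance at most $\sum_j|e_j|/(2r)$.

## 2 Linear constraints over a product of convex sets

We assume projection oracles until Section 2.3. The algorithm has an outer loop that adjusts prices on the $m$ rows, and an inner loop that describes each block at the current prices.

Put $R=2nU^2$. Give each row a slack variable in $[0,R]$, regarded as a block of dimension one. Call the resulting blocks $Z^1,\dots,Z^{k+m}$; each lies in $R\mathbb B$. The constraints become $Bz=b$, where $B=[A\ \ I]$. We write $B^i$ for the columns of block $i$.

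Let $\rho$ be the largest power of two not exceeding $\delta/(4nU)$. Let $\Lambda=c_0L$, and let $D$ be the least power of two that is at least $\max\{n+m,2\Lambda,2^{10}\}$. Choose the absolute integer constant $c_0$ large enough that

$$
4D^4R/\rho\le2^\Lambda. \tag{3}
$$

Put $\kappa=D^{13}$. From now on *polynomial* means $D^{O(1)}$. Any such quantity is at most $2^{O(\Lambda)}$.

To a convex body $C\subseteq\mathbf R^d$ and a vector $\theta$ we associate the probability measure $\pi$ on $C$ with density proportional to $e^{-\langle\theta,z\rangle}$. Let $\mu$ and $\Sigma$ be its mean and covariance, and write

$$
\|v\|=\sqrt{v^T\Sigma^{-1}v},\qquad \|a\|_*=\sqrt{a^T\Sigma a},\qquad \ell(z)=\langle\theta,z\rangle-\min_{w\in C}\langle\theta,w\rangle .
$$

The pair $(C,\theta)$ is *admissible* if $C=Z+\varrho\mathbb B$ for a block $Z$, where $\rho\le\varrho\le2D^4R$, $|\theta|\le2^\Lambda$, and $\varrho,\theta$ are short. The next lemma is proved in Appendix A.1.

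**Lemma 2** *The following hold for every pair $(C,\theta)$.*

*(i) If $\|z-\mu\|\le1$, then $z\in C$.*

*(ii) If $\|\theta'-\theta\|_*=t<1$, then the mean and covariance for $(C,\theta')$ satisfy $(1-t)^2\Sigma\preceq\Sigma'\preceq(1-t)^{-2}\Sigma$ and $\|\mu'-\mu\|\le t/(1-t)$.*

*(iii) $\|\theta\|_*\le\ell(\mu)\le d$.*

*(iv) $\|z-\mu\|\le d+1+\ell(z)$ for all $z\in C$.*

*(v) If the pair is admissible, then $2^{-\Lambda}|v|\le\|v\|\le2^{2\Lambda+2}|v|$ for all $v$.*

### 2.1 Outer loop: Newton steps on the prices

In Section 2.2 we construct a procedure POOL with the following properties.

**Theorem 3** *Let $Z$ be a block of dimension $d$, and let $(Z+\rho\mathbb B,\theta)$ be admissible. Let $\eta,\beta\le1/8$ be inverse polynomial. In polynomial time and with $O(d\Lambda)$ bits, POOL$(Z,\theta)$ computes a record that contains a short vector $\hat\mu$ and determines short vectors $v_1,\dots,v_q$. The number $q$ is polynomial and depends only on $D$ and $\beta$. Each $v_t$ can be recomputed from the record deterministically, within the same time and memory. With probability at least $1-\beta$ the record is* good*, meaning that*

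$$
\|\hat\mu-\mu\|\le\eta,\qquad \kappa^{-2}\Sigma\preceq\hat\Sigma\preceq\Sigma,\qquad\text{where }\ \hat\Sigma=\frac1q\sum_tv_tv_t^T .
$$

We also need to solve linear systems whose entries are recomputed on demand. The following fact is known, and [19] gives a much faster solver. A proof is in Appendix A.2.

**Lemma 4** *Let $P\ge\log_2(2m)$. Suppose $M\in\mathbf Z^{m\times m}$ is nonsingular, $g\in\mathbf Z^m$, and the entries of $M$, $g$ and $M^{-1}g$ have absolute value at most $2^P$. Given a subroutine for the entries of $M$, one can compute $M^{-1}g$ to within $2^{-P}$ using $(mP)^{O(1)}$ calls and operations, and $O(mP)$ additional bits.*

Put $T=256D^2\kappa^2+1$, $\eta=1/(16\kappa D)$ and $\beta=1/(8DT)$. Below, $\hat\mu$ is the concatenation of the vectors $\hat\mu^i$ of all blocks, and $\hat\Sigma$ is block diagonal.

PRICES

> **Input:** the blocks $Z^i$, and $B$, $b$
>
> **Output:** $\hat x$ satisfying (2), or failure
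>
> Set $y\leftarrow0$. Repeat the following at most $T$ times, then report failure.
>
> 1. Run POOL$(Z^i,(B^i)^Ty)$ for every block.
> 2. Let $g=B\hat\mu-b$ and $M=B\hat\Sigma B^T$. Compute $w=M^{-1}g$ and $\nu=\sqrt{g^Tw}$.
> 3. If $\nu>3/8$, set $y\leftarrow y+w/(32\kappa^2\nu)$.
> 4. Otherwise let $z=\hat\mu-\hat\Sigma B^Tw$. For $i\le k$ let $\hat x^i$ be the oracle's projection of $z^i$, with tolerance $\rho$. Print $\hat x$ if $A\hat x\le b+\delta\mathbf 1$, report failure if not, and stop.

The quantities $w,\nu,y,z$ are rounded to short numbers, with error $2^{-c\Lambda}$ for a sufficiently large constant $c$. Every procedure reports failure if it meets a singular system, or exceeds the time or word length of a successful run. The resource bounds therefore always hold, and anything printed satisfies (2).

PROOF OF THEOREM 1 FOR PROJECTION ORACLES: Suppose $Bz^*=b$ for some $z^*\in\prod_iZ^i$. Let $C=\prod_i(Z^i+\rho\mathbb B)$ and

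$$
\Phi(y)=\ln\int_Ce^{-\langle y,Bz-b\rangle}\,dz .
$$

The measure associated with $(C,B^Ty)$ is the product of the block measures. Moreover $\nabla\Phi=b-B\mu$ and $\nabla^2\Phi=B\Sigma B^T$.

Let $\mathcal B$ be the product of the unit balls of the blocks. Then $C\subseteq2R\mathcal B$. For every unit vector $e$, the set $C$ contains $z^*+\frac\rho2e+\frac\rho2\mathcal B$. Take $e$ opposite to $B^Ty$ and apply Jensen's inequality on this set. Since $(n+m)\ln(4R/\rho)\le D^2/2$, we get

$$
\Phi(y)\ge\Phi(0)-D^2/2+\tfrac\rho2|B^Ty|. \tag{4}
$$

As long as $\Phi(y)\le\Phi(0)$, it follows that $|y|\le|B^Ty|\le D^2/\rho\le2^\Lambda$. The calls to POOL are then admissible.

Consider an iteration in which all records are good. There are at most $D$ blocks, so $\|\hat\mu-\mu\|\le1/(16\kappa)$. Lemma 2(v) and $BB^T\succeq I$ give $M\succeq2^{-O(\Lambda)}I$, and hence $|w|\le2^{O(\Lambda)}$. In the two cases below, $w$, $\nu$ and $z$ denote exact values.

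Suppose Step 3 is executed, so that $\nu\ge1/4$. The direction $u=w/\nu$ satisfies $u^TMu=1$, so $\|B^Tu\|_*\le\kappa$. Therefore

$$
\langle\nabla\Phi(y),u\rangle=-\nu+\langle B^Tu,\hat\mu-\mu\rangle\le-3/16 .
$$

Let $\tau=1/(32\kappa^2)$. By Lemma 2(ii), the Hessian grows by at most a factor of 4 between $y$ and $y+\tau u$. Hence

$$
\Phi(y+\tau u)\le\Phi(y)-3\tau/16+2\tau^2\kappa^2=\Phi(y)-\tau/8 .
$$

The function $\Phi$ is $2^{O(\Lambda)}$-Lipschitz, so a decrease of $\tau/16$ remains after rounding. By (4), Step 3 is executed fewer than $T$ times.

Suppose Step 4 is executed, so that $\nu\le1/2$. Then $Bz=b$. Since $\hat\Sigma\preceq\Sigma$, we have $\|\hat\Sigma B^Tw\|^2\le w^TMw=\nu^2$. Thus $\|z-\mu\|\le1$, and $z\in C$ by Lemma 2(i). Every slack in $z$ is at least $-\rho$, and $|\hat x^i-z^i|\le3\rho$. It follows that $A\hat x\le b+4nU\rho\mathbf 1$, so $\hat x$ is printed.

The algorithm can therefore fail only if some record is bad. This has probability at most $DT\beta=1/8$.

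For (a), store all the records of the current iteration, which takes $O((n+m)\Lambda)$ bits. An entry of $M$ is

$$
M_{jj'}=\frac1q\sum_i\sum_t(B^iv^i_t)_j\,(B^iv^i_t)_{j'} .
$$

It can be computed exactly by regenerating one $v^i_t$ at a time. After denominators are cleared, Lemma 4 applies with $P=O(\Lambda)$. The vector $z$ is computed in the same way, block by block.

For (b), we regenerate the records as well, using Nisan's generator [25]. For $S\ge\log T'$, it stretches a seed of $O(S\log T')$ bits to $T'$ bits. Each of them is computable in time $S^{O(1)}$ and space $O(S\log T')$. Suppose an automaton with $2^S$ states reads these bits once, in order. Its probability of ending in any given set of states is then within $2^{-S}$ of the probability under truly random bits.

For fixed $y$ and $i$, POOL is such an automaton, because the oracle is deterministic. Here $T'$ is polynomial, and we can take $S=O(\bar n\Lambda)$ with $2^{-S}\le\beta$. Whether the record is good depends only on the final state.

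In each iteration draw one fresh seed and use it for all blocks. Rerun POOL from this seed whenever a record is needed. By a union bound, the total failure probability is at most $2DT\beta=1/4$. We store the seed, the workspace for one block and $O(m\Lambda)$ further bits. In Step 4, one pass over the blocks accumulates $A\hat x$ and a second pass prints $\hat x$. ■

### 2.2 Inner loop: POOL$(Z,\theta)$

Fix an admissible pair $(C,\theta)$ in dimension $d$. Call a point $c$ *central* if $\|c-\mu\|\le1/2$. By Lemma 2(i) and (iii), a central point satisfies

$$
c+v\in C\ \text{ whenever }\|v\|\le1/2,\qquad \ell(c)\le2d. \tag{5}
$$

We first assume that a short central point is known. Section 2.2.3 shows how to find one.

#### 2.2.1 The cascade

Let $J=\lceil(4\Lambda+2)/\log_2D\rceil$, so that $J+4\le D$. Define decreasing scales and increasing bodies by

$$
r_j=2^\Lambda D^{1-j},\qquad C_j=c+\frac jD(C-c).
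$$

Let

$$
P_j(w)=\operatorname*{argmin}_{z\in C_j}\Big\{\langle\theta,z\rangle+\frac{|z-w|^2}{2r_j^2}\Big\}=\Pi_{C_j}(w-r_j^2\theta).
$$

For a prime $q\ge\kappa^4$, let $\Gamma$ be the set of midpoints of the $q$ equal subintervals of $[-1,1]$.

CASCADE

> **Input:** a central point $c$, and $\xi=(\xi_1,\dots,\xi_{J+1})$ with $\xi_j\in\Gamma^d$
>
> **Output:** a vector $F(\xi)$
>
> Set $x_0\leftarrow c$.
>
> For $j=1,\dots,J$, set $x_j\leftarrow P_j(x_{j-1}+r_j\xi_j)$.
>
> Return $F(\xi)=x_J+r_{J+1}\xi_{J+1}-c$.

The procedure uses only Euclidean operations, but its output is controlled in the unknown norm $\|\cdot\|$. The following result is proved in Section 2.2.2.

**Theorem 5** *(i) For every $\xi$, $\|F(\xi)\|\le D^2-1$.*

*(ii) If $\xi$ is uniformly random and $\|a\|_*=1$, then $|\langle a,F(\xi)\rangle|\ge D^{-10}/3$ with probability at least $3/8$.*

**Corollary 6** *Let $\beta'\le1$ be inverse polynomial, and let $q$ be the least prime that is at least $\kappa^4/\beta'$. A short central point and a random seed of $O(d\Lambda)$ bits determine short vectors $v_1,\dots,v_q$ with $\|v_t\|\le1$. With probability at least $1-2\beta'$ they satisfy $\kappa^{-2}\Sigma\preceq\hat\Sigma\preceq\Sigma$. Each is computable with $J$ oracle calls, in polynomial time and $O(d\Lambda)$ bits.*

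PROOF: We have $\Pi_C(w)=p+\Pi_{\varrho\mathbb B}(w-p)$ with $p=\Pi_Z(w)$, and this expression is 1-Lipschitz in $p$. Projection onto $C_j$ reduces to projection onto $C$ by scaling. Thus each $P_j$ costs one oracle call.

The maps $P_j$ are nonexpansive, so rounding errors only add up along the cascade. By Lemma 2(v), arithmetic on short numbers gives a deterministic approximation $\tilde F$ with $\|\tilde F-F\|\le1/q$.

Identify $\Gamma$ with the field $\mathbf F_q$. The seed is a pair of uniformly random vectors $\xi',\xi''\in\mathbf F_q^{d(J+1)}$. Its length is $O(d(J+1)\log D)=O(d\Lambda)$. It can be drawn from coin flips by rejection, with failure probability at most $\beta'$. Define

$$
v_t=D^{-2}\tilde F(\xi'+t\xi''),\qquad t\in\mathbf F_q .
$$

The arguments are uniform and pairwise independent, as in [10].

Theorem 5(i) gives $\|v_t\|\le1$, and hence $\hat\Sigma\preceq\Sigma$. For $\|a\|_*=1$, Theorem 5(ii) gives

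$$
\mathbf E\langle a,v_t\rangle^2\ge D^{-4}\cdot\tfrac38\,(D^{-10}/4)^2\ge2\kappa^{-2}.
$$

Thus $\mathbf E\hat\Sigma\succeq2\kappa^{-2}\Sigma$. The matrices $\Sigma^{-1/2}v_tv_t^T\Sigma^{-1/2}$ are pairwise independent and have Frobenius norm at most 1. By Chebyshev's inequality, their average is within $\kappa^{-2}$ of its mean in that norm, except with probability $\kappa^4/q\le\beta'$. ■

#### 2.2.2 Proof of Theorem 5

Since $x_{j-1}\in C_{j-1}\subseteq C_j$, the point $x_{j-1}$ is feasible in the problem that defines $x_j$. Comparing objective values gives $\ell(x_j)\le\ell(x_{j-1})+d/2$. With (5), this yields

$$
\ell(x_j)\le(J+4)d/2\le D^2/2\qquad(0\le j\le J). \tag{6}
$$

Also $r_{J+1}\le2^{-3\Lambda-2}$, so Lemma 2(v) gives

$$
\|r_{J+1}e\|\le\max_i|e_i|\qquad\text{for all }e\in\mathbf R^d. \tag{7}
$$

By Lemma 2(iv), $\|F(\xi)\|\le(d+1+D^2/2)+1/2+1\le D^2-1$. This proves (i).

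For (ii) we show that the law of the output barely changes under any translation $v$ with $\|v\|\le D^{-10}$. The Euclidean length of $v$ may be enormous compared with $r_j$. Even so, $P_j$ commutes with the translation up to an error much smaller than $r_j$.

**Lemma 7** *Let $1\le j\le J$ and $x\in C_{j-1}$ with $\ell(x)\le D^2/2$. If $|w-x|\le r_j\sqrt d$ and $\|v\|\le D^{-10}$, then*

$$
|P_j(w+v)-v-P_j(w)|\le3D^{-7/2}r_j .
$$

PROOF: Put $s=2D^{-9}$ and $u=v/s$. Then $\|Du\|\le1/2$, so $\pm u\in\frac1D(C-c)$ by (5). Consequently $x+tu\in C_j$ for $|t|\le1$, and $C_j-v\subseteq C_{j+1}\subseteq C$.

Let $\phi(z)=\ell(z)+|z-w|^2/(2r_j^2)$. The point $p=P_j(w)$ minimizes $\phi$ over $C_j$, and $p'=P_j(w+v)-v$ minimizes $\phi$ over $C_j-v$. Both lie in $C$, so $\phi(p),\phi(p')\ge0$. Also $\phi(x)\le D^2$.

Moving either minimizer slightly towards $x$ makes it feasible for the other problem:

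$$
\begin{aligned}
(1-s)p+sx&=(1-s)p+s(x+u)-v\ \in\ C_j-v,\\
(1-s)p'+sx&=(1-s)(p'+v)+s\big(x-(1-s)u\big)\ \in\ C_j .
\end{aligned}
$$

The optimality conditions therefore give

$$
\begin{aligned}
\langle\nabla\phi(p'),\,(1-s)(p-p')+s(x-p')\rangle&\ge0,\\
\langle\nabla\phi(p),\,(1-s)(p'-p)+s(x-p)\rangle&\ge0 .
\end{aligned}
$$

Add them, and use $\nabla\phi(p)-\nabla\phi(p')=(p-p')/r_j^2$ and the convexity of $\phi$. This gives

$$
(1-s)\frac{|p-p'|^2}{r_j^2}\le s\big(2\phi(x)-\phi(p)-\phi(p')\big)\le2sD^2 .
$$

Hence $|p-p'|^2\le8D^{-7}r_j^2$. ■

For the analysis only, let $\zeta_1,\dots,\zeta_{J+1}$ be independent and uniform on $[-1/q,1/q]^d$. Put

$$
w_j=x_{j-1}+r_j(\xi_j+\zeta_j).
$$

Almost surely $w_1,\dots,w_j$ determine $\xi_1,\dots,\xi_j$, and hence $x_j$. Given these, $w_{j+1}$ is uniform on the cube with center $x_j$ and half-side $r_{j+1}$. Since $P_j$ is nonexpansive, $|x_j-P_j(w_j)|\le r_j\sqrt d/q$.

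Define a reference Markov chain $(W_j)$ as follows. The point $W_1$ is uniform on the cube with center $c$ and half-side $r_1$. Given $W_j$, the point $W_{j+1}$ is uniform on the cube with center $P_j(W_j)$ and half-side $r_{j+1}$.

Fix $v$ with $\|v\|\le D^{-10}$. We couple $(w_j+v)$ with $(W_j)$ one step at a time. At the first step the two centers differ by $v$, and $|v|\le D^{-10}r_1$ by Lemma 2(v). Suppose the sequences agree through step $j$. By (6) and Lemma 7, the next two centers differ by

$$
|x_j+v-P_j(w_j+v)|\le r_j\big(\sqrt d/q+3D^{-7/2}\big)\le4D^{-5/2}r_{j+1}.
$$

Each step can thus be coupled with failure probability at most $2\sqrt d\,D^{-5/2}\le2D^{-2}$. So the laws of $w_{J+1}+v$ and $W_{J+1}$ are within $2/D$. The same holds with $v=0$. Therefore the laws of $w_{J+1}+v$ and $w_{J+1}$ are within $4/D\le1/4$.

Now let $\|a\|_*=1$ and $v=D^{-10}\Sigma a$, so that $\|v\|=\langle a,v\rangle=D^{-10}$. Put $X=\langle a,w_{J+1}-c\rangle$. The events $|X|<D^{-10}/2$ and $|X+D^{-10}|<D^{-10}/2$ are disjoint, and their probabilities differ by at most $1/4$. Hence the first has probability at most $5/8$. Finally, $|X-\langle a,F(\xi)\rangle|\le1/q$ by (7). This proves (ii). ■

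#### 2.2.3 Proof of Theorem 3

Once the vectors $v_t$ are available, a random walk along them improves the center. The next lemma is proved in Appendix A.3.

**Lemma 8** *Let $c$ be short and central for an admissible pair. Suppose a subroutine supplies polynomially many short vectors $v_t$ with $\|v_t\|\le1$ and $\hat\Sigma\succeq\kappa^{-2}\Sigma$. For inverse polynomial $\eta,\beta'\le1$, one can compute a short $\hat\mu$ such that $\|\hat\mu-\mu\|\le\eta$ with probability at least $1-\beta'$. This takes polynomial time and $O(d\Lambda)$ additional bits.*

POOL passes through a sequence of admissible pairs that ends with $(Z+\rho\mathbb B,\theta)$. At each pair it holds a central point $c$, draws a fresh seed as in Corollary 6, and computes $\hat\mu$ by Lemma 8. It then uses $\hat\mu$ as the center for the next pair and discards everything else. The record is the last triple $(c,\text{seed},\hat\mu)$.

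We need a central point for the first pair. We also need every point within $1/8$ of one mean to be central for the next pair. There are two phases.

*Shrinking the body.* In this phase the tilt is zero. Suppose $C'\subseteq C$ contains at least a fraction $1-D^{-3}$ of the volume of $C$. By Lemma 2(iv), $\|z-\mu\|\le2D$ on $C$. Hence $\|\mu'-\mu\|\le4D^{-2}$. For $\|a\|_*=1$, the average of $\langle a,z-\mu\rangle^2$ over $C'$ is at least $1-4/D$. It follows that $\Sigma'\succeq\Sigma/4$, so every point within $1/8$ of $\mu$ is central for $C'$.

Start with $\varrho=2D^4R$. Then

$$
(\varrho-R)\mathbb B\subseteq Z+\varrho\mathbb B\subseteq(\varrho+R)\mathbb B,
$$

and the volume ratio of the two balls is at least $1-D^{-3}$. So the origin is central for $Z+\varrho\mathbb B$.

For $\varrho'\le\varrho$, the set $Z+\varrho'\mathbb B$ contains a translate of $(\varrho'/\varrho)(Z+\varrho\mathbb B)$. We may therefore multiply the radius by any factor in $[1-D^{-4},1]$. Using short radii, we reach $\rho$ in $O(D^4\Lambda)$ steps.

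*Increasing the tilt.* Now use the tilts $t\theta$, with $t$ short. Go first from $t=0$ to $t=2^{-2\Lambda-3}$. Then multiply $t$ by factors of at most $1+1/(8D)$, reaching $t=1$ in $O(D\Lambda)$ steps.

Each change of tilt has $\|\cdot\|_*$-norm at most $1/8$. This follows from Lemma 2(v) for the first step and from Lemma 2(iii) for the others. By Lemma 2(ii), a point within $1/8$ of the old mean is within $\frac87(\frac18+\frac17)<\frac12$ of the new mean, in the new norm.

At most $D^6$ pairs are needed in all. Taking $\beta'=\beta/(3D^6)$ completes the proof. ■

#### 2.2.4 Notes on the algorithm

The vectors at one stage are defined by the current center and seed alone. They do not refer to the vectors of the previous stage. If they did, regeneration would multiply the running time by a polynomial at every stage.

Optimization with the measures $\pi$ goes back to Kalai and Vempala [16]. The link with interior-point methods is due to Bubeck and Eldan [8] and Abernethy and Hazan [1]. Alternating between sampling and rounding is standard [21], but it is normally done with a stored matrix.

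Absorbing a displacement into later noise is the idea behind privacy amplification by iteration [12], which [3] applies to projected random walks. The new ingredient here is the combination of decreasing scales with the nested bodies $C_j$. It turns that Euclidean argument into a statement in the body's own norm.

### 2.3 Linear subproblems with bounds

The following lemma completes the proof of Theorem 1. It is a conditional gradient method with shrinking neighborhoods, in the manner of Lan [18] and Garber and Hazan [13].

**Lemma 9** *A deterministic projection oracle for a block $Z$ of dimension $d$ can be simulated by polynomially many calls to a deterministic bounded linear oracle, using $O(d\Lambda)$ bits. Its answer is an exact average of answers of the linear oracle.*

PROOF: Let $f(z)=\frac12|z-w|^2$ and $z^*=\Pi_Z(w)$. Suppose we know $x$ and a power of two $r$ with $|x-z^*|\le r$. Initially $x=0$ and $R\le r<2R$. Let $Z'=Z\cap(x+r[-1,1]^d)$, which contains $z^*$.

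For $t=1,\dots,D^2$, minimize over $Z'$ the linear function whose coefficient vector is $\nabla f$ at the average of the previous answers. For $t=1$, use $\nabla f(x)$. The coefficient vectors become short after multiplication by a positive integer. Use oracle tolerance $\varepsilon\le r/(100\sqrt d)$.

Let $z_t$ be the average of the exact solutions that the first $t$ answers approximate, and put $e_t=f(z_t)-f(z^*)$. The box has diameter $2r\sqrt d$, and the gradients used are accurate to $\varepsilon$. Expanding $f$ gives

$$
te_t\le(t-1)e_{t-1}+2r^2d/t+2\varepsilon r\sqrt d .
$$

Summing and using strong convexity, we get

$$
|z_{D^2}-z^*|^2\le2e_{D^2}\le\frac{4r^2d(1+2\ln D)}{D^2}+4\varepsilon r\sqrt d\le\frac{r^2}9 .
$$

The average of the answers, rounded to multiples of $r/D$, is thus within $r/2$ of $z^*$. Take it as the new $x$ and halve $r$. After $O(\Lambda)$ stages, return the last average without rounding. It is short because $D$ is a power of two. ■

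## 3 Packing, covering and mixed problems

All three problems are instances of one parametric problem,

$$
\lambda^*=\min\{\lambda:\ Ax\le b+\lambda h\text{ for some }x\in Q\}. \tag{8}
$$

**Corollary 10** *In the setting of Theorem 1, let $h\in\{0,\dots,U\}^m$, and suppose that $\lambda^*$ exists and lies in $[-U,U]$. Within the same bounds on time and memory, one can print with probability at least $3/4$ a point $\hat x$ with $\operatorname{dist}(\hat x^i,Q^i)\le\delta$ for all $i$ and $A\hat x\le b+\lambda^*h+\delta\mathbf 1$. If the oracles return points of their blocks, then $\hat x\in Q$.*

PROOF: Let $\delta'$ be the largest power of two not exceeding $\delta/(U+2)$. We maintain $\lambda_l\le\lambda^*$ and a value $\lambda_u$ for which

$$
Ax\le b+\lambda_uh+\delta'\mathbf 1 \tag{9}
$$

has a solution in $Q$. Initially $\lambda_l=-U$ and $\lambda_u=U$.

At the midpoint $\lambda$, apply Theorem 1 to $Ax\le b+\lambda h$ with accuracy $\delta'/(1+nU)$. Repeat it $O(L)$ times, without printing. Scaling the rows to make them integral changes $L$ by a constant factor.

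If some run succeeds, the projection of its point onto $Q$ solves (9) with $\lambda_u=\lambda$, so we set $\lambda_u\leftarrow\lambda$. Otherwise we set $\lambda_l\leftarrow\lambda$. After $O(L)$ bisections, $\lambda_u-\lambda_l\le\delta'$.

Finally solve (9) in the same way, and print the first point found. It satisfies $A\hat x\le b+\lambda^*h+(U+2)\delta'\mathbf 1$. The repetitions make the total error probability at most $1/4$. ■

For the packing problem (1), take $b=0$ and $h=\mathbf 1$. For covering, also replace $A$ by $-A$. If the optimal value lies in $[1/U,U]$, then $\delta=\epsilon/U$ gives relative error $\epsilon$.

For the mixed problem $\min\{\lambda: A_1x\le\lambda\mathbf 1,\ A_2x\ge\mathbf 1,\ x\in Q\}$, let $h$ be 1 on the packing rows and 0 on the covering rows. Under the same assumption on $\lambda^*$, the result satisfies $A_1\hat x\le(1+\epsilon)\lambda^*\mathbf 1$ and $A_2\hat x\ge(1-\epsilon)\mathbf 1$.

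In each case the time is polynomial in $n$, $m$ and $\log(U/\epsilon)$, and the memory is $O((n+m)\log((n+m)U/\epsilon))$ bits. The width enters only through its logarithm. Unlike in [5], covering uses the same subproblems as packing.

## 4 Concurrent flows with integer capacities and demands

Assume that $G$ has no isolated vertices and that the capacities are integers in $[1,W]$. Assume that the supply vectors are integral and can each be routed, and that the total supply lies in $[1,W]$.

**Theorem 11** *Let $\epsilon\in(0,1)$ and $L=\lceil\log_2(2k|E|W/\epsilon)\rceil$. With probability at least $3/4$, an $\epsilon$-optimal concurrent flow can be printed using $(k|E|L)^{O(1)}$ shortest path computations and other operations. The total working memory is $O(|E|L\log(k|E|L))$ bits.*

PROOF: Removing cycles shows that we may take $Q^i=\{f: Nf=\sigma_i,\ 0\le f\le W\mathbf 1\}$. Bounded linear optimization over $Q^i$ is a minimum-cost flow problem with short data. By total unimodularity it has a short optimal solution. Capacity scaling [2] finds one deterministically, using polynomially many shortest path computations and $O(|E|L)$ bits.

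At least one unit of flow leaves the sources, so $1/(|E|W)\le\lambda^*\le W$. Apply Corollary 10 with $b=0$, $h=u$ and $\delta=\epsilon/(|E|W)$. Use implementation (b), with $m=\bar n=|E|$. The oracle returns exact flows, so the output routes every demand exactly. Its congestion is at most $\lambda^*+\delta\le(1+\epsilon)\lambda^*$. ■

The linear program has $k|E|$ variables. For large $k$, the working memory is thus much smaller than a single vector of these variables.

## 5 The subtour linear program

The blocks may have exponentially many facets. Let $G=(V,E)$ be an undirected graph with integer costs in $[0,W]$, $W\ge1$. Assume that the subtour relaxation of the traveling salesman problem on $G$ is feasible.

Fix a vertex $v_0$. Let $Q^1$ be the spanning tree polytope of $G-v_0$, and let $Q^2$ be the unit cube on the edges at $v_0$. Held and Karp [15] showed that the relaxation amounts to minimizing cost over the points of $Q^1\times Q^2$ in which every vertex has degree 2.

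Bounded linear optimization over $Q^1$ is solved by the polymatroid greedy algorithm [27]. Start from the positive part of the lower bounds, and raise each $x_e$ as far as possible in order of increasing objective coefficient. Apart from the upper bound, the permitted increase is

$$
\min\{|S|-1-x(E[S]):\ S\text{ contains both ends of }e\},
$$

which is one minimum cut computation. This takes polynomial time and linear memory.

Apply Corollary 10 with $h=1$ on the cost row and $h=0$ on the degree rows. With probability at least $3/4$ it gives a point of $Q^1\times Q^2$ whose degrees are within $\delta$ of 2 and whose cost exceeds the optimum by at most $\delta$. The time is polynomial in $|E|$ and $\log(W/\delta)$. The total memory is $O(|E|\log(|E|W/\delta))$ bits.

## A Appendix

### A.1 Proof of Lemma 2

Bubeck and Eldan [8] prove that a centered log-concave real random variable satisfies $|\mathbf EX^3|\le2(\mathbf EX^2)^{3/2}$. This says that $f(\vartheta)=\ln\int_Ce^{\langle\vartheta,z\rangle}dz$ is self-concordant. Its conjugate is then self-concordant on the interior of $C$, with Hessian $\Sigma^{-1}$ at $\mu$.

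Part (i) is the inclusion of the Dikin ellipsoid of the conjugate in $C$. The first claim of (ii) is the standard Hessian comparison for $f$. For both facts see [24, Chapter 2]. Integrating the Hessian comparison gives

$$
\|\mu'-\mu\|\le\int_0^1\frac{t\,ds}{(1-st)^2}=\frac t{1-t}.
$$

For (iii) and (iv), fix $w\in C$ and a smooth function $\chi\ge0$. For $0\le s<1$ the map $z\mapsto z+s(w-z)$ sends $C$ into itself. Hence

$$
\int_C\chi e^{-\ell}\ \ge\ (1-s)^d\int_C\chi\big(z+s(w-z)\big)\,e^{-\ell(z)-s(\ell(w)-\ell(z))}\,dz .
$$

Equality holds at $s=0$. Differentiating there gives

$$
\mathbf E_\pi\langle\nabla\chi(z),w-z\rangle\le\mathbf E_\pi\big[\chi(z)\,(d+\ell(w)-\ell(z))\big]. \tag{10}
$$

Taking $\chi=1$ and $\ell(w)=0$ gives $\ell(\mu)\le d$. Since $\ell\ge0$ on $C$, part (i) gives $\|\theta\|_*\le\ell(\mu)$. This proves (iii).

Next choose $a$ with $\|a\|_*=1$ and $\langle a,w-\mu\rangle=\|w-\mu\|$. Take $\chi(z)=(1+\langle a,z-\mu\rangle)^2$. The left side of (10) equals $2\|w-\mu\|-2$, and the right side is at most $2(d+\ell(w))$. This proves (iv).

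For (v), condition (3) gives $C\subseteq2^\Lambda\mathbb B$, and so $\Sigma\preceq4^\Lambda I$. Since $C$ is a union of balls of radius $\varrho\ge2^{-\Lambda}$, a minimizer of $\ell$ lies in a ball of radius $2^{-\Lambda}$ contained in $C$. On that ball $\ell\le2$, so by (iv) all its points are within $d+3$ of $\mu$. Hence $\|v\|\le d+3\le2^{\Lambda+2}$ whenever $|v|\le2^{-\Lambda}$. ■

### A.2 Proof of Lemma 4

By Hadamard's inequality, $\det M$ has $O(mP)$ bits. Let $p>m$ be prime. Multiplying each unit vector repeatedly by $M$ gives the traces of $M,M^2,\dots,M^m$ modulo $p$, while storing $O(m)$ residues. Newton's identities then give $\det M$ modulo $p$.

Do this for successive primes above $m$, combining the residues by the Chinese remainder theorem as they are found. Stop when the product of the primes exceeds twice the Hadamard bound. Only $O(mP)$ primes are needed, each with $O(\log(mP))=O(P)$ bits. So $\det M$ is computed exactly in $O(mP)$ bits.

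The same method computes the numerators in Cramer's rule. Compute one coordinate of $M^{-1}g$ at a time, and round it to $O(P)$ bits before starting the next. ■

### A.3 Proof of Lemma 8

We use a Metropolis walk with a penalty outside $C$, in the manner of Applegate and Kannan [4]. Let

$$
\gamma(z)=\min\{s\ge0: z\in c+s(C-c)\},\qquad \psi(z)=\ell(z)+6d\,(\gamma(z)-1)^+ .
$$

Let $\tilde\pi$ be the probability measure on $\mathbf R^d$ with density proportional to $e^{-\psi}$. It is log-concave, and conditioning it on $C$ gives $\pi$. All lengths below are in the norm $\|\cdot\|$. By (5), $\gamma$ is 2-Lipschitz. With Lemma 2(iii), this shows that $\psi$ is $13d$-Lipschitz.

*(a) The penalized measure.* For $p\in\{0,1\}$ and $s>0$, put

$$
I_p(s)=\int_{\gamma\le s}\|z-c\|^pe^{-\ell(z)}dz=s^{d+p}\int_C\|z-c\|^pe^{-\ell(c)+s(\ell(c)-\ell(z))}dz .
$$

Since $\ell(c)-\ell(z)\le2d$ on $C$, we have

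$$
(\ln I_p)'(s)\le(d+p)/s+2d. \tag{11}
$$

Therefore

$$
\int_{\mathbf R^d}\|z-c\|^pe^{-\psi}\,dz=\int_0^\infty6d\,e^{-6ds}I_p(1+s)\,ds\le\frac{6d}{3d-p}\,I_p(1).
$$

The case $p=0$ gives $\tilde\pi(C)\ge1/2$. The case $p=1$ gives $\mathbf E_{\tilde\pi}\|z-c\|\le3(\sqrt d+1/2)$. So the mean distance $M_1$ from the centroid of $\tilde\pi$ is at most $9\sqrt d$. Inequality (11) also gives

$$
\tilde\pi\{|\gamma-1|\le\varepsilon\}=O(d\varepsilon)\qquad\text{for }\varepsilon\le1/(2d). \tag{12}
$$

*(b) The walk.* Let $\alpha$ be the largest power of two not exceeding $1/(52dq)$. From $z$, propose

$$
z'=z+\alpha\sum_t\omega_tv_t,
$$

where the $\omega_t$ are independent and uniform on $[-1,1]$. Accept with probability $\min\{1,e^{\psi(z)-\psi(z')}\}$. The walk is reversible for $\tilde\pi$. A step has length at most $1/(52d)$, so it is accepted with probability at least $3/4$.

Any vector $e$ equals $\sum_t\lambda_tv_t$ with $\lambda_t=v_t^T\hat\Sigma^{-1}e/q$. By the Cauchy–Schwarz inequality,

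$$
\sum_t|\lambda_t|\le\sqrt{e^T\hat\Sigma^{-1}e}\le\kappa\|e\| .
$$

Take two points at distance at most $\Delta=\alpha/(2\kappa)$. Translating the cube of coefficients $\omega$ shows that their proposal laws are within $1/4$. Their transition laws are therefore within $3/4$.

*(c) Mixing.* We use the isoperimetric inequality of Kannan, Lovász and Simonovits, in the form given in [21]. For a log-concave probability measure and a measurable partition $S_1,S_2,S_3$ of $\mathbf R^d$, it states that

$$
\tilde\pi(S_3)\ge\frac{\ln2}{M_1}\operatorname{dist}(S_1,S_2)\,\tilde\pi(S_1)\,\tilde\pi(S_2).
$$

Let $\tilde\pi(S)\le1/2$. Let $S_1\subseteq S$ and $S_2\subseteq S^c$ consist of the points from which the walk crosses to the other side with probability less than $1/8$. Let $S_3$ be the rest. By (b), $\operatorname{dist}(S_1,S_2)\ge\Delta$. By reversibility, the stationary flow out of $S$ is at least $\tilde\pi(S_3)/16$.

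Either $\tilde\pi(S_3)\ge\tilde\pi(S)/2$, or else $\tilde\pi(S_1)\ge\tilde\pi(S)/2$ and $\tilde\pi(S_2)\ge1/4$. In both cases the flow is $\Omega(\Delta/\sqrt d)\,\tilde\pi(S)$. So the lazy version of the walk has inverse polynomial conductance $\varphi$.

Start from the uniform law on $c+2^{-4\Lambda}[-1,1]^d$. By Lemma 2(v), this cube lies within distance 1 of $\mu$, where $\psi\le2d$. Also $\int e^{-\psi}\le2\operatorname{vol}(C)$. Thus the starting density is at most $H=2^{O(d\Lambda)}$ times that of $\tilde\pi$. By [20], the law after $t$ lazy steps is within $\sqrt H(1-\varphi^2/2)^t$ of $\tilde\pi$.

*(d) The estimate.* Let $n_0=\lceil20d/(\beta'\eta^2)\rceil$. Run $4n_0$ independent walks, one after another, each until its law is within $\beta'/(16n_0)$ of $\tilde\pi$. Average the first $n_0$ endpoints that lie in $C$.

Except with probability $\beta'/4$, the endpoints may be treated as exact samples from $\tilde\pi$. For exact samples, Chebyshev's inequality shows that fewer than $n_0$ lie in $C$ with probability at most $1/n_0$. The average of $n_0$ samples from $\pi$ has mean squared error $d/n_0$. So it is within $\eta/2$ of $\mu$, except with probability $4d/(n_0\eta^2)$. These three probabilities sum to at most $\beta'/2$.

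*(e) Precision and memory.* Run the procedure with $P$ fractional bits. Couple it to the exact procedure by truncating the same uniform random numbers. As long as the acceptance decisions agree, errors in position only add up, so they remain at most $2^{-P+O(\Lambda)}$.

The body $C$ contains a Euclidean ball of radius $2^{-2\Lambda-3}$ about $c$. Bisection with the projection oracle therefore evaluates $\gamma$ to within $2^{-P+O(\Lambda)}$. Only differences of $\ell$ are needed. The exponential is evaluated by its Taylor series, on an argument of absolute value less than 1.

An acceptance decision compares a uniform random number with a threshold. It therefore differs between the two runs with probability $2^{-P+O(\Lambda)}$. By (12), the same bound holds for the membership test of an exact sample. There are polynomially many decisions, so some $P=O(\Lambda)$ makes the total probability of disagreement at most $\beta'/2$.

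Finally, round the average to a grid that depends only on $\Lambda$ and $\eta$, so that the total numerical error is at most $\eta/2$. Word lengths then do not grow from one stage of POOL to the next. A proposal is accumulated one term at a time. Besides counters, the procedure stores only the center, the current point, the proposal and the running sum. ■
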